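\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\alg}{\textsc{$\lambda$-Slack}}

\title{A Nearly Optimal Trade-off between Run Time and Approximation for Non-Monotone Submodular Maximization with Multiple Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

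\begin{abstract}
We consider maximizing a non-negative submodular function on $n$ points under $k$ knapsack constraints. Dosko\v{c} et al.\ stated a trade-off for this problem: a ratio of order $1/\lambda$ with $n^{k/\lambda}$ function evaluations, for functions of bounded curvature. We obtain a ratio of order $1/\lambda$ with $\beta^{k/\lambda}\,n^{k/\lambda^2+O(1)}$ evaluations, where $\beta$ is the smaller of $n$ and the bit length of the capacities. No assumption on curvature or monotonicity is needed. For capacities with $n^{o(1)}$ bits, the ratio available with $n^t$ evaluations thus improves from order $t/k$ to order $\sqrt{t/k}$.

We also prove that both exponents are optimal up to polylogarithmic factors in $k$. The lower bound is unconditional and holds for matroid rank functions. Together, the results determine the best ratio as a function of the number of knapsacks, the number of evaluations and the bit length, up to such factors.
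\end{abstract}

\section{INTRODUCTION}

Selection tasks such as summarizing a video or placing sensors have objectives with diminishing returns, and they are commonly modeled by submodular functions. A selection usually consumes several resources at once. Each resource gives a knapsack constraint, that is, a linear cost function together with a capacity.

For a fixed number $k$ of knapsacks, a constant-factor approximation can be found in polynomial time, but the degree of the polynomial grows with $k$. The known algorithms whose degree does not grow have a ratio of order $1/k$. In this paper we ask what lies between these extremes: which ratio can be guaranteed with $n^t$ evaluations of the objective?

\paragraph{Literature Overview.}
Lee et al.~\cite{LMNS} give a $(1/5-\eps)$-approximation for non-monotone functions and fixed $k$. Kulik, Shachnai and Tamir~\cite{KST} show that any ratio for the multilinear relaxation carries over to the discrete problem with a loss of $\eps$. Their reduction enumerates at least $k/\eps^4$ points. For non-monotone functions, the ratio for the relaxation was raised to $0.401$ by Buchbinder and Feldman~\cite{BF}, to $4/9$ by Aggarwal and Lu~\cite{AL}, and to $2\sqrt3-3\approx0.464$ by Aggarwal and Du~\cite{AD}. Chen et al.~\cite{CGLSZ} characterize the optimal constant $\chi<0.471$, and achieve $\chi-\eps$ under $k$ knapsacks with $n^{O_{k,\eps}(1)}$ evaluations. At the other extreme, the fast algorithms of Badanidiyuru and Vondr\'ak~\cite{BV} and of Mirzasoleiman, Badanidiyuru and Karbasi~\cite{MBK} have ratio $\Theta(1/k)$, for monotone and non-monotone functions respectively.

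Dosko\v{c} et al.~\cite{source} propose to interpolate between the two regimes. Their main theorem states that for $\lambda\in[1,k]$ and curvature $\alpha$, a greedy algorithm has
\begin{equation}\label{eq:source}
\text{ratio}\quad\frac{1-e^{-1/\lambda}}{3\max(1,\alpha)}\qquad\text{and run time}\quad O\big(n^{\max(k/\lambda,2)}\big).
\end{equation}
We use \eqref{eq:source} as a benchmark and do not rely on it.\footnote{The bound does not hold as stated for the algorithm of \cite{source}. Take $\lambda=1$, all capacities equal to $k$, and a linear objective. Let $k$ points have value $2$ and cost $1$ in every knapsack. For each knapsack, let $k$ further points have value $1$ and cost $1$ in that knapsack only. The algorithm returns value $2k$, whereas value $k^2$ is feasible.}

The closest other work concerns linear objectives. Doron-Arad, Kulik and Manurangsi~\cite{DKM} give an $\Omega(1/\sqrt k)$-approximation in time $(k\log W)^{O(k^2)}+n^{O(1)}$, where $W$ is the largest capacity. Assuming Gap-ETH, they show that this ratio cannot be improved in time $n^{O(1)}$, and that a constant ratio needs time $n^{\Omega(\sqrt k)}$. Bringmann, Kulik and W\k{e}grzycki~\cite{BKW} obtain a $(1-\eps)$-approximation in time $n^{(k-1)/(2\eps)+O(k)}$.

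\paragraph{Our Contribution.}
Let $\rho$ be a ratio achievable for the multilinear relaxation, and let $\beta$ be the minimum of $n$ and the bit length of the capacities. For $\lambda\in[1,k]$ and fixed $k$ and $\eps$, our algorithm \alg{} has
\[
\text{ratio}\quad\frac{\rho-\eps}{1+\lambda}\qquad\text{and run time}\quad O\Big(\beta^{\frac{k}{\lambda+1}}\;n^{\frac{k}{\lambda(\lambda+1)}+O(1)}\Big).
\]
This ratio is larger than the one in \eqref{eq:source} and does not depend on the curvature. The run time is never more than $n^{k/\lambda+O(1)}$, and it drops to $n^{k/\lambda^2+O(1)}$ when the capacities have $n^{o(1)}$ bits. With a small value of $\lambda$, the same algorithm achieves ratio $\rho-\eps$ with $n^{O(k/\eps)}$ evaluations.

We complement the algorithm with two lower bounds in the value oracle model. Up to polylogarithmic factors in $k$ in the exponents, ratio $1/\lambda$ requires both $n^{k/\lambda^2}$ and $\beta^{k/\lambda}$ evaluations. In particular, the dependence on the bit length cannot be removed.

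Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:results} states the guarantees and the lower bounds, and Section~\ref{sec:concl} concludes. The two main proofs are given in full in the appendix.

\section{PRELIMINARIES}\label{sec:prelim}

\paragraph{Submodularity and the Multilinear Relaxation.}
Let $V$ be a set of $n\ge2$ points. A function $f\colon2^V\to\mathbb R_{\ge0}$ is \emph{submodular} if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. By non-negativity, such a function is subadditive. It is accessed through a value oracle, which may also be called on infeasible sets. As in \cite{source}, the \emph{run time} is the number of oracle calls.

The \emph{multilinear extension} $F(x)$, for $x\in[0,1]^V$, is the expected value of $f$ on a set that contains each $e$ independently with probability $x_e$. It is convex along every direction $\one_e-\one_{e'}$~\cite{CCPV}. We use algorithms for maximizing $F$ as a black box.

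\begin{definition}[Attainable ratio]\label{def:rho}
Consider a class of non-negative submodular functions that is closed under restricting the ground set and under the maps $f\mapsto f(G\cup\cdot)$. A number $\rho\in(0,1]$ is \emph{attainable} for this class if, for every fixed $\eps>0$, there is a randomized polynomial-time \emph{solver} with the following property. Given $f$ and an explicit polytope $P=\{x\in[0,1]^V:Ax\le a\}$ with $A\ge0$ that contains all unit vectors, it makes $O_\eps(n^{O(1)})$ oracle calls and returns $x\in P$ with
\[
\E F(x)\ge(\rho-\eps)\max\{f(S):\one_S\in P\}.
\]
\end{definition}

For all non-negative submodular functions one can take $\rho=0.401$ by \cite{BF}, or $\rho=2\sqrt3-3$ by \cite[Section 6]{AD}. For monotone functions one can take $\rho=1-1/e$~\cite{CCPV}, and $\rho=1-\alpha/e$ if their curvature is at most $\alpha$~\cite{SVW,Feldman}. The choice of solver affects only the leading constant of our ratio and the additive constant in our exponent.

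\paragraph{Problem Description.}
\begin{problem}\label{prob}
We are given a submodular function $f\colon2^V\to\mathbb R_{\ge0}$, integer costs $c_j(e)\ge0$ and integer capacities $W_j\ge1$, for $j\in[k]$ and $e\in V$. A set $S$ is \emph{feasible} if $c_j(S):=\sum_{e\in S}c_j(e)\le W_j$ for all $j$. The goal is to find a feasible set $\opt$ of maximum $f$-value.
\end{problem}

We assume that all singletons are feasible, since other points can be discarded. We write $b$ for the largest number of bits of a capacity, and we set
\[
\beta=\min\{n,b\}.
\]
A randomized algorithm has \emph{ratio} $\mu$ if it always returns a feasible set, and the expected value of that set is at least $\mu f(\opt)$.

\section{ALGORITHMS}\label{sec:alg}

To see where the exponent $k/\lambda^2$ comes from, keep each point of $\opt$ with probability $p=1/(1+\lambda)$, and look at the two most expensive points in one knapsack. If the first is dropped, it leaves room for rounding errors. If the first is kept and the second is dropped, there is still room, but only relative to the capacity that the first leaves over. It suffices to know this leftover approximately, and there are only $O_{k,\eps}(\beta)$ possibilities. A point has to be guessed exactly only when both are kept, which happens in about $kp^2$ knapsacks.

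Rounding the leftover capacity of a point, and not just its cost, is an idea of \cite{DKM}. Creating slack in order to round costs afterwards is also the approach of \cite{BKW} and \cite{CGLSZ}.

Given $\lambda\in(0,k]$ and $\eps\in(0,1)$, define
\begin{gather*}
p=\frac1{1+\lambda},\quad \tau=1+\Big\lceil\frac1\lambda\Big\rceil,\quad M=\Big\lceil\frac k\eps\Big\rceil,\quad\delta=\frac1{6M},\quad\eta=\delta^7,\quad\Lambda=\frac{2k}\eta,\quad\gamma=\frac\delta\Lambda,\\
\Gamma=\beta^{kp}\,n^{\tau+kp^2/(1-p)}=\beta^{\frac k{\lambda+1}}\,n^{\tau+\frac k{\lambda(\lambda+1)}}.
\end{gather*}
For $s>0$, let $\langle s\rangle$ be the largest integer power of $1+\delta$ that is at most $s$, and let $\langle0\rangle=0$. A \emph{guess} consists of three parts.

\begin{enumerate}
\item A feasible set $G$ and a set $K\subseteq[k]$ with $n^{|G|}\beta^{|K|}\le\Gamma$. We write $B_j=W_j-c_j(G)$.

\item A vector $u$ with $u_j=B_j$ for $j\notin K$, and
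\[
u_j\in\{\langle B_j-c_j(e)\rangle:e\in V,\ c_j(e)\le B_j\}\qquad\text{for }j\in K.
\]
A point $e\in V\setminus G$ is \emph{light} if $c_j(e)\le\eta u_j$ for all $j$. It is \emph{heavy} if it is not light and $c_j(e)\le\max\{u_j,B_j-u_j\}$ for all $j$. All other points are ignored.

The \emph{type} of a heavy point $e$ is the following vector $\zeta$. If $c_j(e)\le u_j$, then $\zeta_j$ is $c_j(e)$ rounded up to a multiple of $\gamma u_j$ (so $\zeta_j=0$ if $u_j=0$). Otherwise $\zeta_j=B_j-u_j$. In both cases $\zeta_j\ge c_j(e)$.

\item An integer $m_\zeta\ge0$ for every type, such that $\sum_\zeta m_\zeta\le\Lambda$ and
\[
C_j:=\min\Big\{u_j,\;B_j-\delta u_j-\sum_\zeta m_\zeta\zeta_j\Big\}\ge0\qquad\text{for all }j.
\]
\end{enumerate}
The polytope $P$ of a guess has a coordinate $x_e\in[0,1]$ for each light or heavy point. Its constraints are
\begin{equation}\label{eq:P}
\sum_{e\text{ heavy of type }\zeta}x_e\le m_\zeta\quad\text{for all }\zeta,\qquad\quad\sum_{e\text{ light}}c_j(e)x_e\le C_j\quad\text{for all }j.
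\end{equation}
Points whose unit vector violates \eqref{eq:P} are removed.

\begin{algorithm}[ht]
\caption{The \alg{} algorithm.}\label{alg:main}
$\sigma\gets\emptyset$\;
\ForEach{guess $(G,K,u,(m_\zeta))$}{
run the solver on $f(G\cup\cdot)$ and $P$, and call its output $x$\;
\While{two heavy points $e,e'$ of the same type have fractional coordinates}{
move $x$ to a random endpoint of the maximal segment of the unit cube through $x$ in direction $\one_e-\one_{e'}$, preserving its expectation\;
}
let $S$ contain each point $e$ independently with probability $x_e$\;
\lIf{$G\cup S$ is feasible and $f(G\cup S)>f(\sigma)$}{$\sigma\gets G\cup S$}
}
\Return $\sigma$\;
\end{algorithm}

The inner loop of Algorithm~\ref{alg:main} is randomized pipage rounding~\cite{AS,CCPV}.

\section{APPROXIMATION GUARANTEES}\label{sec:results}

We begin with the guarantee for Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:upper}
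Let $\rho$ be attainable for a class that contains $f$. For all $\lambda\in(0,k]$ and $\eps\in(0,1)$, the \alg{} algorithm has ratio $(\rho-3\eps)/(1+\lambda)$ for Problem~\ref{prob}. Its run time is
\[
O_{k,\eps}\Big(\beta^{\frac k{\lambda+1}}\;n^{\frac k{\lambda(\lambda+1)}+\lceil1/\lambda\rceil+O(1)}\Big),
\]
where the term $O(1)$ depends only on the solver. The total number of operations is larger by at most a polynomial in the input length.
\end{theorem}

We compare this with \eqref{eq:source}. For $\lambda\ge1$ we have $(1+\lambda)(1-e^{-1/\lambda})/3\le2(1-1/e)/3<0.422$. Hence, with $\rho=2\sqrt3-3$ and small $\eps$, our ratio is larger for every $\lambda$ and every $\alpha$. (The value $\rho=0.401$ suffices for $\lambda\ge2$.) Since $\beta\le n$, our exponent is at most $k/\lambda+O(1)$. The margin in the ratio allows us to replace $\lambda$ by $1.05\lambda$. So once $k/\lambda$ exceeds an absolute constant, we improve the ratio and the exponent together, whatever the bit length. The main gain is for $b=n^{o(1)}$, where the exponent is at most $k/\lambda^2+O(1)$.

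For $\lambda=\eps$, the ratio is at least $\rho-4\eps$ and the exponent is $(k+1)/\eps+O(1)$, compared with at least $k/\eps^4$ in \cite{KST}. At this end we improve the run time and not the ratio, since the constant $\chi$ of \cite{CGLSZ} is optimal. If exact values and gradients of $F$ are available, then \cite[Theorem 1]{CGLSZ} can serve as the solver, and we may take $\rho=\chi$.

Next we show that neither factor of the run time can be reduced by much.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ such that for every $k\ge2$ there is an $n_0$ with the following property. Let $t\ge1$ and $n\ge\beta\ge n_0$, and consider randomized algorithms for Problem~\ref{prob} with unlimited computation.
\begin{enumerate}
\item[(i)] With at most $n^t$ oracle calls, the ratio is at most $\sqrt{t/k}\,\log_2^c(2k)$, even if all capacities are at most $n$.
\item[(ii)] With at most $\beta^t$ oracle calls, the ratio is at most $(t/k)\log_2^c(2k)$, even if all capacities have at most $\beta$ bits.
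\end{enumerate}
Both statements hold when $f$ is the rank function of a matroid.
\end{theorem}

In the proof, the knapsacks force every feasible set to nearly describe a word of an error-correcting code. The objective is small on all words but one, and each oracle call rules out at most $k$ words. Combining the two theorems gives the whole trade-off.

\begin{corollary}\label{cor}
There is an absolute constant $t_0$ such that the following holds for $t_0\le t\le k$ and all $n$ that are sufficiently large in terms of $k$. Let $b\ge\log_2(2n)$, and put
\[
\theta=\frac{\log\min\{n,b\}}{\log n},\qquad\mu=\min\Big\{\sqrt{\frac tk},\ \frac t{\theta k}\Big\}.
\]
On instances whose capacities have at most $b$ bits, the best ratio achievable with $n^t$ oracle calls is at least $\Omega(\mu)$ and at most $\mu\log_2^c(2k)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\rho=0.401$, $\eps=0.1$ and $\lambda=3/\mu$, which lies in $[3,k]$ when $t\ge9$. The run time is $O_k(n^{t/3+t/9+O(1)})$, and this is at most $n^t$ for large $t_0$ and $n$. For the other direction, apply Theorem~\ref{thm:lower}(i) with $t$, and Theorem~\ref{thm:lower}(ii) with $t/\theta$ in place of $t$.
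\end{proof}

\section{CONCLUSION}\label{sec:concl}

With $n^t$ evaluations, the best ratio for submodular maximization under $k$ knapsacks is about $\sqrt{t/k}$ when the capacities have $n^{o(1)}$ bits, and about $t/k$ when they have $n$ bits. Corollary~\ref{cor} covers the range in between. Algorithm~\ref{alg:main} attains these ratios for every non-negative submodular function.

Two gaps remain. The upper and lower bounds differ by a polylogarithmic factor in $k$. Moreover, the constant hidden in Theorem~\ref{thm:upper} is exponential in a polynomial of $k/\eps$, so our result concerns the exponent of $n$ and does not yet give a practical method.

\section*{Appendix: Missing Proofs}

\subsection*{Proof of Theorem \ref{thm:upper}}

We first count the guesses. For a fixed $K$ there are at most $2\Gamma/\beta^{|K|}$ sets $G$. For $j\in K$, the number of candidates for $u_j$ is at most $\min\{n,O(b/\delta)\}=O(\beta/\delta)$. There are at most $(1/\gamma+2)^k$ types, and hence $2^{(k/\eps)^{O(1)}}$ choices of $(m_\zeta)$. Summing over $K$ gives $2^{(k/\eps)^{O(1)}}\Gamma$ guesses. Each needs one call to the solver, which proves the bound on the run time.

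For the ratio we may assume that $3\eps<\rho$. The main step is to find a valuable subset of $\opt$ that has slack in every knapsack and is cheap to describe.

\begin{lemma}\label{lem:slack}
There are disjoint sets $G,R\subseteq\opt$, a set $K\subseteq[k]$, and points $h_j\in R$ for $j\in K$, not necessarily distinct, with the following properties. Put $B_j=W_j-c_j(G)$, and
\[
(R_j,s_j)=\begin{cases}(R\setminus\{h_j\},\ B_j-c_j(h_j))&\text{if }j\in K,\\ (R,\ B_j)&\text{if }j\notin K.\end{cases}
\]
Then
\begin{enumerate}
\item[(a)] $f(G\cup R)\ge(1-\eps)\,p\,f(\opt)$;
\item[(b)] $n^{|G|}\beta^{|K|}\le\Gamma$;
\item[(c)] $(1+1/M)\,c_j(R_j)\le s_j$ for all $j\in[k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|\opt|\le\tau$, take $G=\opt$ and $R=K=\emptyset$. Otherwise, order $\opt$ arbitrarily, and let $\omega(e)$ be the marginal value of $e$ with respect to its predecessors. Submodularity and optimality give $\omega(e)\ge f(\opt)-f(\opt\setminus\{e\})\ge0$. Submodularity also gives
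\begin{equation}\label{eq:linear}
f(S)\ge f(\emptyset)+\omega(S)\quad\text{for all }S\subseteq\opt,\qquad\text{with equality for }S=\opt.
\end{equation}
Let $T$ consist of the $\tau$ points of largest $\omega$-value, and let $U=\opt\setminus T$. For each $j$, list $U$ as $e_{j,1},e_{j,2},\dots$ in order of non-increasing $c_j$.

\emph{Choosing a subset.} For $x\in[0,1]^U$ define
\[
Z(x)=\sum_{j=1}^k\Big(x_{e_{j,1}}\ln\beta+\ln n\sum_{i=2}^{|U|}\prod_{l=1}^ix_{e_{j,l}}\Big).
\]
This is a multilinear polynomial with non-negative coefficients. At the point $x=p\one$ we have
\[
Z(x)\le kp\ln\beta+\frac{kp^2}{1-p}\ln n=\ln(\Gamma/n^\tau).
\]
Suppose that $x$ has two fractional coordinates $e,e'$. Since $\omega\ge0$, there is a non-zero direction $y$ supported on them with $\omega\cdot y=0$ and $y_ey_{e'}\le0$. The function $Z$ is concave along $y$. We can therefore move $x$ along $y$ or $-y$ until one more coordinate is integral, without increasing $Z$ or changing $\omega\cdot x$.

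Start from $p\one$ and repeat this step until at most one coordinate is fractional. Let $Q$ be the set of coordinates equal to $1$. Since $Z$ is monotone, $Z(\one_Q)\le\ln(\Gamma/n^\tau)$. The fractional coordinate has $\omega$-value at most $\omega(T)/\tau$, and $1-1/\tau\ge p$. Hence
\begin{equation}\label{eq:TQ}
\omega(T\cup Q)\ge\omega(T)+p\,\omega(U)-\omega(T)/\tau\ge p\,\omega(\opt).
\end{equation}
Let $\ell_j\ge0$ be the largest index with $e_{j,1},\dots,e_{j,\ell_j}\in Q$. Then
\begin{equation}\label{eq:Z}
Z(\one_Q)=|\{j:\ell_j\ge1\}|\ln\beta+\sum_j\max\{\ell_j-1,0\}\ln n.
\end{equation}

\emph{Creating slack.} Let $Q_j=\{e_{j,i}\in Q:i>\ell_j\}$. If $Q_j$ is empty, put $D_j=\emptyset$. Otherwise, the point $d_j=e_{j,\ell_j+1}$ is not in $Q$, and it precedes all of $Q_j$ in the $j$-th list. Deal the points of $Q_j$, in list order, cyclically into $M$ classes. Let $D_j$ be a class of least $\omega$-value, which may be empty.

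Charge each point of $Q_j$ to the last point of $D_j\cup\{d_j\}$ that does not come after it. Every point is charged at most $M$ times, and only by points of no larger cost. Thus
\begin{equation}\label{eq:charge}
c_j(d_j)+c_j(D_j)\ge c_j(Q_j)/M.
\end{equation}
Put $D=\bigcup_jD_j$. Then $\omega(D)\le k\,\omega(Q)/M\le\eps\,\omega(Q)$. Define
\[
G=\big(T\cup\{e_{j,i}:j\in[k],\ i<\ell_j\}\big)\setminus D,\qquad R=Q\setminus(G\cup D),\qquad K=\{j:\ell_j\ge1,\ e_{j,\ell_j}\in R\},
\]
and let $h_j=e_{j,\ell_j}$ for $j\in K$.

We have $G\cup R=(T\cup Q)\setminus D$, so (a) follows from \eqref{eq:linear} and \eqref{eq:TQ}. Property (b) follows from \eqref{eq:Z}. For (c), note that $R_j\subseteq Q_j$ and $s_j-c_j(R_j)=W_j-c_j(G\cup R)\ge0$. This settles the case $Q_j=\emptyset$. Otherwise $D_j\cup\{d_j\}\subseteq\opt\setminus(G\cup R)$, and \eqref{eq:charge} gives $W_j-c_j(G\cup R)\ge c_j(R_j)/M$.
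\end{proof}

The slack pays for rounding costs to types.

\begin{lemma}\label{lem:guess}
Let $G,R,K$ be as in Lemma~\ref{lem:slack}. Some guess with first part $(G,K)$ satisfies $\one_R\in P$.
\end{lemma}

\begin{proof}
The pair $(G,K)$ is allowed by (b). Take $u_j=\langle s_j\rangle$ for $j\in K$. For all $j$ we then have $s_j/(1+\delta)\le u_j\le s_j$. By (c) and $\delta\le1/6$,
\begin{equation}\label{eq:room}
c_j(R_j)\le\frac{1+\delta}{1+6\delta}\,u_j\le(1-2\delta)u_j\quad\text{for all }j,\qquad c_j(h_j)\le B_j-u_j\quad\text{for }j\in K.
\end{equation}
So every point of $R$ is light or heavy. For each $j$, at most $1/\eta$ points of $R_j$ have $c_j(e)>\eta u_j$. Hence $R$ has at most $k(1+1/\eta)\le\Lambda$ heavy points. Let $m_\zeta$ be the number of those that have type $\zeta$, and let $R'$ be the set of light points of $R$.

Passing to types raises the $j$-th cost of a heavy point of $R$ by at most $\gamma u_j$, except that the cost of $h_j$ may instead be raised to $B_j-u_j$. By \eqref{eq:room},
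\[
\sum_\zeta m_\zeta\zeta_j+c_j(R')\le(B_j-u_j)+c_j(R_j)+\Lambda\gamma u_j\le B_j-\delta u_j.
\]
This includes the case $j\notin K$, where $B_j-u_j=0$. Moreover, $c_j(R')\le c_j(R_j)+\eta u_j\le u_j$. Therefore $0\le c_j(R')\le C_j$. So the guess is valid and $\one_R$ satisfies \eqref{eq:P}. In particular, no point of $R$ is removed.
\end{proof}

It remains to analyze the iteration for this guess. By convexity, pipage rounding does not decrease the expected value of the multilinear extension. Hence the sampled set $S$ satisfies
\begin{equation}\label{eq:value}
\E f(G\cup S)\ge(\rho-\eps)f(G\cup R)\ge(\rho-2\eps)\,p\,f(\opt).
\end{equation}
Following \cite{KST}, we show that infeasible outcomes contribute little to this expectation.

Let $H$ and $Y$ be the heavy and the light part of $S$. After the inner loop, the coordinates of type $\zeta$ sum to at most $m_\zeta$, and at most one of them is fractional. So $H$ has at most $m_\zeta$ points of type $\zeta$, and $c_j(H)\le B_j-\delta u_j-C_j$. Thus $G\cup H$ is always feasible, and $G\cup S$ is feasible if $c_j(Y)\le C_j+\delta u_j$ for all $j$.

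Condition on the output of the solver. The light points are sampled independently. If $u_j=0$, then $c_j(Y)=0$. Otherwise $c_j(Y)$ has mean at most $C_j\le u_j$ and variance at most $\eta u_j^2$. By Chebyshev's inequality, $G\cup S$ is infeasible with probability at most $k\eta/\delta^2=k\delta^5$.

For a light point $e$ put $\varphi(e)=\sum_{j:u_j>0}c_j(e)/u_j$, so that $\varphi(e)\le k\eta\le1/2$. A set of light points with total $\varphi$-value at most $1$ is feasible, and $Y$ splits greedily into at most $2\varphi(Y)+1$ such sets. By subadditivity,
\[
f(G\cup S)\le(2\varphi(Y)+2)f(\opt).
\]
The variable $\varphi(Y)$ has mean at most $k$ and variance at most $k/2$, so $\E(2\varphi(Y)+2)^2\le25k^2$. By the Cauchy--Schwarz inequality and $\delta\le\eps/(6k)$, infeasible outcomes contribute at most
\[
5k\sqrt{k\delta^5}\,f(\opt)\le\frac\eps{2k}f(\opt)\le\eps p\,f(\opt)
\]
to the expectation in \eqref{eq:value}. The output therefore has expected value at least $(\rho-3\eps)\,p\,f(\opt)$. \qed

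\subsection*{Proof of Theorem \ref{thm:lower}}

The notation of this proof is independent of the previous one. The points of the hard instance are accepting views of local tests, as in the reduction of Feige et al.~\cite{FGLSS}. The tests are arranged on a tree, similarly to the nested codes of Kumar and Mon~\cite{KM}. The objective is a version of the matroids of Balcan and Harvey~\cite{BH}. We use three published results.

\begin{fact}[{\cite[Theorem 3.3]{GUV}, with $h=2$}]\label{fact:guv}
Let $2\le d\le q$, and let $E$ be an irreducible polynomial of degree $d$ over $\F_q$. To each polynomial $\psi$ of degree less than $d$, associate the word $z=(z_y)_{y\in\F_q}$ with symbols $z_y=\big((\psi^{2^i}\bmod E)(y)\big)_{0\le i<L}$. Let $\mathcal C$ be the set of these $q^d$ words. Then every $J\subseteq\mathcal C$ with $|J|\le2^L$ satisfies
\[
|\{(y,z_y):y\in\F_q,\ z\in J\}|\ge(q-dL)|J|.
\]
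\end{fact}

\begin{fact}[\cite{Spielman}]\label{fact:ecc}
There are constants $\kappa\in\mathbb N$ and $\xi>0$ such that for every $s$ there is a systematic code $\Enc\colon\{0,1\}^s\to\{0,1\}^{\kappa s}$ of relative distance at least $\xi$, computed by a circuit of size $O(s)$.
\end{fact}

\begin{fact}[Short PCPs of proximity \cite{BS,Dinur}]\label{fact:pcpp}
Fix $\xi'>0$. Every Boolean circuit of size $s\ge2$ has a randomized non-adaptive verifier that reads $O(1)$ bits of an input and of a proof of length $O(s\log^{O(1)}s)$, with the following properties. Every satisfying input has a proof that is accepted with probability $1$. If an input and a proof are accepted with probability greater than $1/2$, then the input is within relative distance $\xi'$ of a satisfying input.
\end{fact}

Let $L=\lceil\log_2k\rceil+2\ge3$. The construction has three parameters, which we choose at the end: a power of two $q\ge16L^2$, an integer $g\ge2$ with $r:=gq\le k$, and an integer $m\ge1$. Put $N=2^m$, and let $\mathcal C$ be the code of Fact~\ref{fact:guv} with $d=\lfloor q/(8L^2)\rfloor$.

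\paragraph{The tests.}
Take a complete binary tree with leaf set $\F_q$, and identify each node $I$ with the set of leaves below it. Each node has a \emph{block} of $\kappa|I|L\log_2q$ Boolean variables. The block is meant to hold $\Enc(z|_I)$ for a word $z\in\mathcal C$ written in binary.

For an inner node $I$, consider a circuit that reads the blocks of $I$ and of its two children. It checks that they are codewords of $\Enc$, and that the message of $I$ is the concatenation of the messages of the children. At the root it also checks that the message lies in $\mathcal C$. This circuit has size $|I|L^{O(1)}$. Indeed, codewords of $\Enc$ are recognized by re-encoding. Membership in $\mathcal C$ is checked with one interpolation, $L$ modular squarings and $L$ multipoint evaluations, each of quasilinear size \cite[Chapters 8--10]{GG}.

Apply Fact~\ref{fact:pcpp} with $\xi'=\xi/10$ to each of these circuits, using new variables for each proof. Let $v_I$ be the number of variables in the three blocks and the proof of $I$. Then $3\le v_I\le|I|L^{O(1)}$.

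A \emph{row} is a Boolean assignment to all variables. It is \emph{good at $I$} if the verifier of $I$ accepts it with probability greater than $1/2$. Let $\Dec_I$ be the message whose encoding is nearest to the block of $I$, with ties broken in a fixed way. Each of the three blocks makes up at least a quarter of the input of the circuit, and $4\xi'<\xi/2$. So if a row is good at $I$, then $\Dec_I$ is the concatenation of the decodings of the children, and at the root it lies in $\mathcal C$. Consequently,
\begin{equation}\label{eq:path}
\text{a row that is good at all inner nodes above a leaf $y$ satisfies }\Dec_y=(\Dec_{\rm root})_y.
\end{equation}

We now draw $r$ \emph{tests} independently. Test $i$ consists of a list $Y_i$ of $2L$ independent uniformly random leaves, called its \emph{targets}, and of $2L$ independent runs of the verifier of every inner node. A run is a choice of the verifier's coins. The test \emph{uses} the inner nodes above its targets. A row \emph{passes} the test if all its runs at the nodes that it uses accept. The \emph{scope} $X_i$ consists of the variables read by those runs and the blocks of the targets. There is an absolute integer constant $c_1\ge1$ such that $w=L^{c_1}$ satisfies
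\[
|X_i|\le w\quad\text{for all }i,\qquad\sum_Iv_I\le qw.
\]

\begin{lemma}\label{lem:tests}
The tests can be chosen so that both of the following hold.
\begin{enumerate}
\item[(a)] If a row is not good at $I$, then it passes fewer than $v_I$ of the tests that use $I$.
\item[(b)] For every set of at most $q/2$ leaves, fewer than $q$ tests have all their targets in that set.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $I$ and an assignment to its $v_I$ variables that is not good at $I$. All runs of a given test at $I$ accept it with probability at most $2^{-2L}$. Since $r\le2^L$, this happens for at least $v_I$ tests with probability at most $(r2^{-2L})^{v_I}\le2^{-Lv_I}$. So (a) fails with probability at most $\sum_I2^{-(L-1)v_I}\le2^L2^{-3(L-1)}\le1/8$. In the same way, (b) fails with probability at most $2^q(r2^{-2L})^q\le1/8$.
\end{proof}

\paragraph{The ground set.}
Fix tests as in Lemma~\ref{lem:tests}. A \emph{point} is a pair $(i,a)$, where $i\in[r]$ and $a$ is an $m$-tuple of assignments to $X_i$, each of which passes test $i$. We regard the $m$ bits assigned to a variable $x$ as an integer $a(x)\in\{0,\dots,N-1\}$. There are at most $rN^w$ points. A set of points is \emph{consistent} if it contains at most one point of each test, and any two of its points agree on their common variables.

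Let $\mathcal D=\mathcal C^m$. We regard $z\in\mathcal D$ as a word whose symbol $z_y$ is the $m$-tuple of the symbols of its components. Define the \emph{label} of a point, and the label set of a word, by
\[
\pi(i,a)=\big(i,(\Dec_y(a))_{y\in Y_i}\big),\qquad A_z=\big\{\big(i,(z_y)_{y\in Y_i}\big):i\in[r]\big\},
\]
where $\Dec_y$ is applied to each of the $m$ assignments. Note that $|A_z|=r$. For $J\subseteq\mathcal D$ we write $A(J)=\bigcup_{z\in J}A_z$.

\begin{lemma}\label{lem:decode}
For each $z\in\mathcal D$ there is a consistent set $S_z$ with $\pi(S_z)=A_z$. Conversely, for each consistent set $S$ there is a word $z\in\mathcal D$ with $|\pi(S)\setminus A_z|\le qw$.
\end{lemma}

\begin{proof}
For each component of $z$, take the row with the intended blocks and correct proofs. These $m$ rows pass all tests, and their restrictions to the scopes form $S_z$.

Now let $S$ be consistent. Its points extend to $m$ rows, each of which passes all tests that occur in $S$. Call an inner node $I$ \emph{busy} if at least $v_I$ of these tests use it. By Lemma~\ref{lem:tests}(a), all $m$ rows are good at every busy node. At most $\sum_Iv_I\le qw$ points of $S$ belong to tests that use a node that is not busy. If the root is not busy, these are all the points of $S$, and any $z$ will do. Otherwise, let $z\in\mathcal D$ consist of the root decodings of the $m$ rows. By \eqref{eq:path}, the labels of all other points lie in $A_z$.
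\end{proof}

Small families of label sets are nearly disjoint, however large $m$ is.

\begin{lemma}\label{lem:expand}
Every $J\subseteq\mathcal D$ with $|J|\le2^L$ satisfies $|A(J)|\ge(r-q)|J|$.
\end{lemma}

\begin{proof}
Within a set of words, call a position $y$ of a word \emph{shared} if another word of the set has the same symbol at $y$.

First let $J'\subseteq\mathcal C$ with $2\le|J'|\le2^L$. A symbol that occurs $s\ge2$ times at one position accounts for $s\le2(s-1)$ shared positions. By Fact~\ref{fact:guv}, the words of $J'$ therefore have at most $2dL|J'|$ shared positions in total. It follows that at least two words of $J'$ have at most $4dL$ shared positions each.

We claim that every non-empty $J\subseteq\mathcal D$ with $|J|\le2^L$ contains a word with at most $4dL\log_2|J|$ shared positions. This is clear for $|J|=1$. Otherwise, choose a component in which the words of $J$ do not all agree, and let $J'\subseteq\mathcal C$ be the set of values of that component. One of the two words of $J'$ found above, say $z'$, occurs in at most half of the words of $J$. Let $J''$ be the set of words in which it occurs. By induction, some $z\in J''$ has at most $4dL(\log_2|J|-1)$ shared positions within $J''$. Every position that $z$ shares with a word of $J\setminus J''$ is a shared position of $z'$ within $J'$. This proves the claim.

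The word $z$ given by the claim has at most $4dL^2\le q/2$ shared positions. If its label for test $i$ lies in $A(J\setminus\{z\})$, then all targets of test $i$ are shared. By Lemma~\ref{lem:tests}(b), this happens for fewer than $q$ tests. So $|A(J)|\ge|A(J\setminus\{z\})|+r-q$, and the lemma follows by induction.
\end{proof}

\paragraph{The knapsacks.}
We enforce consistency in two ways. The first uses small numbers, and relies on the equality gadget of \cite[Lemma 3.1]{DKM}. The second uses fewer knapsacks.

\begin{lemma}\label{lem:knap}
There is a system of
\begin{enumerate}
\item[(i)] at most $5Lwqg^2$ knapsacks with capacities at most $N$, and a system of
\item[(ii)] at most $wqg$ knapsacks with capacities of at most $NL+2$ bits,
\end{enumerate}
each with the following properties. Every consistent set is feasible. Every feasible set becomes consistent after at most $3qw$ points are deleted.
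\end{lemma}

\begin{proof}
All costs that are not specified are zero.

(i) For every test, add a knapsack of capacity $1$ in which the points of that test cost $1$. Now consider a variable $x$ that lies in the scopes of $D_x\ge1$ tests, and put $t_x=\lceil D_x/g\rceil$. There is a graph on these tests, with at most $2LgD_x$ edges, in which any two disjoint sets of $t_x$ vertices are joined by an edge. To see this, draw $2LgD_x$ independent uniformly random pairs of vertices and discard loops. Two given sets are left unjoined with probability at most
\[
\exp\big(-2LgD_x\,(t_x/D_x)^2\big)\le e^{-2Lt_x},
\]
and there are at most $D_x^{2t_x}\le2^{2Lt_x}$ pairs of sets.

For each edge and each of its two orientations $(i,i')$, add a knapsack of capacity $N$. In it, a point $(i,a)$ costs $a(x)$ and a point $(i',a')$ costs $N-a'(x)$. Two such points fit into both knapsacks of the edge exactly when $a(x)=a'(x)$. So consistent sets are feasible. Since $\sum_xD_x\le rw$, the number of knapsacks is at most $r+4Lgrw\le5Lwqg^2$.

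Let $S$ be feasible. It has at most one point of each test. Group its points with $x$ in their scope into classes by the value they give to $x$. No edge joins two different classes. If a largest class has at least $t_x$ points, then the other classes have at most $t_x-1$ points in total. If all classes have at most $t_x-1$ points, then together they have at most $3(t_x-1)$ points. For otherwise, some union of classes would have between $t_x$ and $2t_x-2$ points, and would leave at least $t_x$ points outside. For every $x$, delete all points outside one largest class. The remaining set is consistent, and at most $\sum_x3(t_x-1)\le3rw/g=3qw$ points are deleted.

(ii) For every test $i$ and every $x\in X_i$, add a knapsack $(i,x)$ of capacity $3r^N$. In it, a point $(i,a)$ costs $3r^N-(r-1)r^{a(x)}$, and a point $(i',a')$ with $i'\ne i$ and $x\in X_{i'}$ costs $r^{a'(x)}$.

A consistent set that contains $(i,a)$ has at most $r-1$ other points, each of cost $0$ or $r^{a(x)}$. A consistent set with no point of test $i$ has cost at most $r^N$. So consistent sets are feasible.

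Conversely, two points of test $i$ cost more than $4r^N$ together. If a feasible set contains $(i,a)$ and $(i',a')$ with $i\neq i'$ and $x\in X_i\cap X_{i'}$, then knapsack $(i,x)$ forces $a'(x)\le a(x)$, and knapsack $(i',x)$ forces the reverse inequality. So feasible sets are consistent.
\end{proof}

\paragraph{The objective.}
For a set $S$ of points and $J,\mathcal B\subseteq\mathcal D$, define
\[
\Phi(S,J)=|\pi(S)\cup A(J)|-(r-2q)|J|,\qquad f_{\mathcal B}(S)=\min\Big\{r,\ \min_{J\subseteq\mathcal B,\ |J|\le2g}\Phi(S,J)\Big\}.
\]
Since $2g\le2^L$, Lemma~\ref{lem:expand} shows that for $|J|\le2g$,
\begin{equation}\label{eq:small}
\Phi(S,J)\ge q|J|,\qquad\text{and hence}\qquad\Phi(S,J)<r\ \Longrightarrow\ |J|<g.
\end{equation}

\begin{lemma}\label{lem:matroid}
Every $f_{\mathcal B}$ is a matroid rank function. In both systems of Lemma~\ref{lem:knap}, all feasible sets $S$ satisfy $f_{\mathcal D}(S)\le6qw$. On the other hand, $f_{\mathcal D\setminus\{z\}}(S_z)=r$ for all $z\in\mathcal D$.
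\end{lemma}

\begin{proof}
The function $f_{\mathcal B}$ is integer-valued and monotone. It is non-negative by \eqref{eq:small}, and the choice $J=\emptyset$ shows that $f_{\mathcal B}(S)\le|S|$. To check submodularity, take two sets $S,S'$. If one of them has value $r$, the inequality follows from monotonicity and $f_{\mathcal B}\le r$. Otherwise they have minimizers $J,J'$, and $|J\cup J'|\le2g$ by \eqref{eq:small}. As a function of the pair $(S,J)$, $\Phi$ is a coverage function minus a linear function. Therefore
\[
\Phi(S,J)+\Phi(S',J')\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J')\ge f_{\mathcal B}(S\cup S')+f_{\mathcal B}(S\cap S').
\]

If $S$ is feasible, Lemmas~\ref{lem:decode} and~\ref{lem:knap} give a word $z$ with $|\pi(S)\setminus A_z|\le4qw$. Then $f_{\mathcal D}(S)\le\Phi(S,\{z\})\le4qw+2q\le6qw$.

For the last claim, by \eqref{eq:small} it suffices to consider sets $J\not\ni z$ with $|J|<g$. We have $\Phi(S_z,\emptyset)=r$. For non-empty $J$, Lemma~\ref{lem:expand} applied to $J\cup\{z\}$ gives
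\[
\Phi(S_z,J)\ge(r-q)(|J|+1)-(r-2q)|J|=r+q(|J|-1)\ge r.\qedhere
\]
\end{proof}

\paragraph{Counting oracle calls.}
Consider an algorithm that makes at most $T$ calls, and suppose that
\begin{equation}\label{eq:many}
|\mathcal D|\ge k^2(T+1).
\end{equation}
Fix its coins and run it on $f_{\mathcal D}$, treating its output as one more call. For each queried set of value less than $r$, mark the words of one minimizer $J$. By \eqref{eq:small}, at most $g(T+1)$ words are marked.

We always have $f_{\mathcal D}\le f_{\mathcal D\setminus\{z\}}\le r$. So if $z$ is not marked, the two functions agree on all queried sets. The algorithm then returns the same set on $f_{\mathcal D\setminus\{z\}}$, and this set has value at most $6qw$. For a uniformly random $z$, the expected value of the output on $f_{\mathcal D\setminus\{z\}}$ is thus at most
\[
6qw+r\cdot\frac{g(T+1)}{|\mathcal D|}\le7qw.
\]
Averaging over the coins, the same bound holds for some fixed $z$. The optimum of that instance is $r=gq$. Hence the ratio of the algorithm is at most $7w/g$.

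\paragraph{Choosing the parameters.}
Let $q$ be the least power of two that is at least $8L^2\lceil4tw\rceil$. Then $d\ge4tw$ and $q\le tL^{O(1)}$. Put
\[
(\nu,g^*)=\Big(n,\ \sqrt{\frac k{5Lwq}}\Big)\quad\text{for part (i)},\qquad(\nu,g^*)=\Big(\beta,\ \frac k{wq}\Big)\quad\text{for part (ii)}.
\]
We show that with $T=\nu^t$ calls the ratio is at most $14w/g^*$. This quantity is at most $\sqrt{t/k}\,L^{O(1)}$ in part (i), and at most $(t/k)L^{O(1)}$ in part (ii), as required.

If $g^*<2$, the bound is trivial. Otherwise let $g=\lfloor g^*\rfloor\ge g^*/2$. Then $r=gq\le k$, and the corresponding system of Lemma~\ref{lem:knap} has at most $k$ knapsacks. Let $m=\lceil(\log_2\nu)/(2w)\rceil$, so that $\nu^{1/(2w)}\le N\le2\nu^{1/(2w)}$. When $\nu$ is sufficiently large in terms of $k$, the following hold.
\begin{itemize}
\item The number of points is at most $k2^w\sqrt\nu\le\nu\le n$.
\item We have $NL+2\le\nu$. So the capacities are at most $n$ in part (i), and have at most $\beta$ bits in part (ii).
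\item We have $|\mathcal D|=q^{dm}\ge N^d\ge\nu^{2t}\ge k^2(\nu^t+1)$, which is \eqref{eq:many}.
\end{itemize}
Finally, repeat knapsacks and add points that do not affect the objective, until there are exactly $k$ knapsacks and $n$ points. The ratio is at most $7w/g\le14w/g^*$. \qed

\end{document}
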